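# A DIRECT PROOF OF THE DIRECTIONAL DERIVATIVE CHARACTERIZATIONS OF $K$ DIRECTIONALLY LIPSCHITZIAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, Gajardo, and Thibault characterized the $K$ directionally Lipschitzian property of a lower semicontinuous function on a Banach space by a bound on its lower Dini derivative when $K$ is convex and compact. They did the same with the sequential weak lower Dini derivative when $K$ is convex and weakly compact and the space is Asplund. We prove both statements by one minimization argument. The Asplund case rests on a variational principle with convex perturbations, which we derive in about a page from the definition of an Asplund space. No mean value inequality, fuzzy sum rule, separable reduction, or renorming is invoked.

**Key words.** lower Dini derivative, directionally Lipschitzian function, compactly epi-Lipschitzian function, Asplund space, variational principle, minimal convex majorant

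**AMS subject classifications.** Primary, 49J52; Secondary, 26A24, 46B20

**1. Introduction.** Directionally Lipschitzian functions were introduced by Rockafellar [16] in order to carry subdifferential calculus beyond the Lipschitzian setting. The compactly epi-Lipschitzian property, which originates with Borwein and Strójwas [3], replaces a single direction by a compact set of directions. Treiman [17] showed that the first property can be read from the lower Dini derivative.

Correa, Gajardo, and Thibault [6] brought these notions together under the name of $K$ directionally Lipschitzian behavior. Their main result [6, Theorem 3.9], which is Theorem 3.4 below, has two parts. Part (a) concerns the lower Dini derivative and convex compact sets $K$ in a Banach space. Part (b) concerns the sequential weak derivative and convex weakly compact sets in an Asplund space. Their proof imports two multidirectional mean value inequalities from [5], which descend from the work of Clarke and Ledyaev [4] and of Aussel, Corvellec, and Lassonde [1]. It applies them to functions that are continuous on their domain, and it reaches the general case through indicator functions of epigraphs.

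The simplest treatment of such inequalities that we know is due to Hamamdjiev, Ivanov, and Zlateva [13]. Their primal inequality, obtained from the Bishop–Phelps lemma, gives a short route to (a). It does not control weakly convergent directions. For these one turns to their subdifferential inequality, which takes the fuzzy sum rule as an axiom. For Fréchet subgradients in Asplund spaces that rule is a theorem of Fabian [10] (see also [14, Theorem 2.33]). Its proof combines a separable reduction, the separability of the duals of separable subspaces, a smooth renorming, and the Borwein–Preiss principle [2]. The reduction was later streamlined by Cúth and Fabian [7].

Our objective is to prove the whole theorem without this chain of results. We add to the given function one explicit convex function and look at an approximate minimizer. The value of the function at that point is controlled automatically, so epigraphs are not needed. For (a), the point comes from Ekeland's principle. For (b), where the main saving lies, it comes from a variational principle based on the following observation. If a minimal convex majorant of $-f$ is pulled down slightly at a point of Fréchet differentiability, it must cross $-f$, and it is almost affine near every point where it has moved.

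Several ideas are borrowed. Penalization with an additional time variable belongs to the proofs of the multidirectional inequalities [4, 1]; compare also [13, Proposition 3.3]. Our category argument follows the scheme of Deville, Godefroy, and Zizler [8]. Minimal convex majorants were studied by Gorokhovik [11] in connection with exhaustive subdifferentials. We have not found in the literature their use in Lemma 2.1 or the resulting proof of Theorem 2.2. The easy implication, Proposition 3.2, is proved as in [6].

Section 2 fixes the notation and proves the variational tools. Section 3 contains the proof of the theorem. Section 4 records its form for sets and shows that the Asplund assumption cannot be omitted from (b).

**2. Preliminaries.** Let $X$ be a real Banach space with dual $X^*$ and open unit ball $B_X$, and put $B(x,r)=x+rB_X$. Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (lsc). For $x\in\operatorname{dom}f$ and $v\in X$, the lower Dini derivative and its sequential weak version are

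$$
d^-f(x;v)=\inf_{\substack{v_k\to v\\ t_k\to0^+}}\liminf_{k\to\infty}\frac{f(x+t_kv_k)-f(x)}{t_k},\qquad
d_w^-f(x;v)=\inf_{\substack{v_k\rightharpoonup v\\ t_k\to0^+}}\liminf_{k\to\infty}\frac{f(x+t_kv_k)-f(x)}{t_k}.
$$

Both are positively homogeneous in $v$. Since weakly convergent sequences are bounded, both depend only on the values of $f$ near $x$.

The space $X$ is *Asplund* if every continuous convex function on $X$ is Fréchet differentiable on a dense set. We denote by $\mathcal C$ the set of convex functions $g:X\to\mathbb R$ that are bounded on bounded sets. Such functions are continuous and have a subgradient at every point [15, Chapter 1]. We give $\mathcal C$ the topology of uniform convergence on bounded sets, which is defined by the complete metric $\sum_{k\ge1}2^{-k}\min\{1,\sup_{kB_X}|g-g'|\}$.

We use Ekeland's principle [9] in the following form. *If $\phi:X\to\mathbb R\cup\{+\infty\}$ is lsc and bounded from below, $u\in\operatorname{dom}\phi$, and $\varepsilon>0$, then there is a point $a$ with $\phi(a)\le\phi(u)$ that minimizes $\phi+\varepsilon\|\cdot-a\|$.*

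In the three results of this section, **$f$ is lsc and bounded from below, and $\operatorname{dom}f$ is nonempty and bounded.** The first two are needed only for the weak derivative.

LEMMA 2.1. *Let $X$ be Asplund, $g_0\in\mathcal C$, and $\varepsilon>0$. There exist $g\in\mathcal C$ with $g_0-\varepsilon\le g\le g_0$, a point $a\in\operatorname{dom}f$ that minimizes $f+g+\varepsilon\|\cdot-a\|$, and $p\in X^*$ such that*

$$
|g(u)-g(a)-\langle p,u-a\rangle|\le2\varepsilon\|u-a\|\quad\text{for all $u$ near $a$.}\tag{2.1}
$$

*Proof.* Put $m=\inf(f+g_0)\in\mathbb R$. Consider the convex functions $k$ with $g_0-\varepsilon\le k\le g_0$ and $f+k\ge m$. This family contains $g_0$ and the pointwise infimum of each of its nonempty chains. By Zorn's lemma it has a minimal element $g_1$.

The definition of $m$ excludes $g_1=g_0-\varepsilon$. The open set $\{g_1>g_0-\varepsilon\}$ is therefore nonempty, and it contains a point $z$ at which $g_1$ has a Fréchet derivative $p$. Choose $\rho>0$ so small that $\alpha:=g_1(z)-\varepsilon\rho\ge g_0(z)-\varepsilon$ and

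$$
g_1(z+h)\le g_1(z)+\langle p,h\rangle+\varepsilon\rho\quad\text{whenever }\|h\|\le\rho.\tag{2.2}
$$

Let $g$ be the supremum of all convex functions $k\le g_1$ with $k(z)\le\alpha$. One of them is $g_0-\varepsilon$, so $g_0-\varepsilon\le g\le g_1$. Since $g(z)<g_1(z)$, the minimality of $g_1$ forces $\inf(f+g)<m$. Ekeland's principle gives a point $a$ that minimizes $f+g+\varepsilon\|\cdot-a\|$ and satisfies
$$(f+g)(a)<m\le(f+g_1)(a).$$
Hence $g<g_1$ on a neighborhood $U$ of $a$.

Let $u\in U$, let $q_u$ be a subgradient of $g$ at $u$, and put $\ell=g(u)+\langle q_u,\cdot-u\rangle$. Then $\ell\le g_1$ and $\ell(z)\le\alpha$. In fact $\ell(z)=\alpha$. Otherwise, for small $\theta>0$, the function $(1-\theta)\ell+\theta g_1$ would be admissible in the definition of $g$, although it exceeds $g$ at $u$. By (2.2), for $\|h\|\le\rho$,

$$
g_1(z)-\varepsilon\rho+\langle q_u,h\rangle=\ell(z+h)\le g_1(z+h)\le g_1(z)+\langle p,h\rangle+\varepsilon\rho .
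$$

Thus $\|q_u-p\|\le2\varepsilon$ for every $u\in U$. Now (2.1) follows from $\langle q_a,u-a\rangle\le g(u)-g(a)\le\langle q_u,u-a\rangle$. $\square$

A category argument turns the approximate differentiability (2.1) into exact differentiability.

THEOREM 2.2. *Let $X$ be Asplund, and let $f$ be lsc and bounded from below with nonempty bounded domain. For all $g$ in a dense subset of $\mathcal C$, the function $f+g$ attains its minimum at a point where $g$ is Fréchet differentiable.*

*Proof.* For $n\ge1$, let $\mathcal O_n$ be the set of $g\in\mathcal C$ for which there exist $a\in\operatorname{dom}f$, $\tau\in\,]0,1/n[$, and a continuous affine function $\ell$ with

$$
(f+g)(a)<\inf_{X\setminus B(a,\tau)}(f+g),\qquad \sup_{B(a,2\tau)}|g-\ell|<\tau/n.\tag{2.3}
$$

These strict inequalities survive a uniformly small change of $g$ on the bounded set $\operatorname{dom}f\cup B(a,2\tau)$. So $\mathcal O_n$ is open.

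To see that it is dense, take $g_0\in\mathcal C$ and $0<\varepsilon<1/(8n)$. With $g,a,p$ from Lemma 2.1, put $\tilde g=g+2\varepsilon\|\cdot-a\|$ and $\ell=g(a)+\langle p,\cdot-a\rangle$. Then
$$f+\tilde g\ge(f+\tilde g)(a)+\varepsilon\|\cdot-a\|\ \text{ on }X,\qquad |\tilde g-\ell|\le4\varepsilon\|\cdot-a\|\ \text{ near }a.$$
Hence $\tilde g$ satisfies (2.3) for small $\tau$. Since $a$ stays in the bounded set $\operatorname{dom}f$, we have $\tilde g\to g_0$ in $\mathcal C$ as $\varepsilon\to0^+$.

By Baire's theorem, $\bigcap_n\mathcal O_n$ is dense. Let $g$ belong to it, with data $a_n,\tau_n,\ell_n$ in (2.3). For each $n$, a minimizing sequence of $f+g$ eventually lies in $B(a_n,\tau_n)$. It is therefore Cauchy, and its limit $y$ minimizes the lsc function $f+g$. As a minimizer, $y$ lies in every $B(a_n,\tau_n)$.

The convex function $\omega(h)=g(y+h)+g(y-h)-2g(y)$ vanishes at $0$. By (2.3) it is at most $4\tau_n/n$ for $\|h\|\le\tau_n$. If $q$ is a subgradient of $g$ at $y$, it follows that

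$$
0\le g(y+h)-g(y)-\langle q,h\rangle\le\omega(h)\le4\|h\|/n\quad\text{whenever }\|h\|\le\tau_n .
$$

So $g$ is Fréchet differentiable at $y$. $\square$

From here on the two derivatives are treated together, under the convention

$$
\text{either } D=d^-,\quad\text{or $X$ is Asplund and } D=d_w^-.\tag{2.4}
$$

The next lemma is a counterpart for directional derivatives of [13, Lemma 3.1], which assumes the fuzzy sum rule and is attributed there to [12].

LEMMA 2.3. *Assume (2.4), and let $\psi\in\mathcal C$ and $\varepsilon>0$. There exists $y\in\operatorname{dom}f$ such that $(f+\psi)(y)\le\inf(f+\psi)+\varepsilon$ and*

$$
Df(y;h)\ge\psi(y)-\psi(y+h)-\varepsilon\quad\forall h\in B_X.\tag{2.5}
$$

*Proof.* Choose $g\in\mathcal C$ such that $|g-\psi|\le\varepsilon/2$ on $\operatorname{dom}f+B_X$ and $f+g$ has a minimizer $y$. If $D=d^-$, Ekeland's principle provides $g=\psi+\eta\|\cdot-y\|$ with $\eta>0$ small. If $D=d^-_w$, we use Theorem 2.2, so that $g$ is also Fréchet differentiable at $y$. The first assertion is immediate.

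Let $h\in B_X$ and $t_k\to0^+$, and let $h_k$ tend to $h$, in norm in the first case and weakly in the second. By minimality,

$$
t_k^{-1}[f(y+t_kh_k)-f(y)]\ge t_k^{-1}[g(y)-g(y+t_kh_k)].
$$

In the first case, once $t_k\le1$, the right side is at least $g(y)-g(y+h_k)$, which tends to $g(y)-g(y+h)$. In the second case, $(h_k)$ is bounded and the right side tends to $-\langle g'(y),h\rangle\ge g(y)-g(y+h)$. In both cases $Df(y;h)\ge g(y)-g(y+h)$, and (2.5) follows. $\square$

**3. Directional characterizations.** In this section $f:X\to\mathbb R\cup\{+\infty\}$ is an arbitrary lsc function, $\bar x\in\operatorname{dom}f$, and $K\subset X$ is nonempty. Following [6], we write

$$
B_f(\bar x,r)=\{x\in B(\bar x,r):|f(x)-f(\bar x)|<r\},\qquad
\operatorname*{linf}_{v\in K}\phi(v)=\sup_{\delta>0}\ \inf_{v\in K+\delta B_X}\phi(v).
$$

DEFINITION 3.1 (see [6]). *The function $f$ is $K$ directionally Lipschitzian at $\bar x$ if there are $\beta\in\mathbb R$ and $r>0$ such that*

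$$
\operatorname*{linf}_{v\in K}\ t^{-1}[f(x+tb+tv)-f(x)]<\beta\quad\forall x\in B_f(\bar x,r),\ t\in\,]0,r],\ b\in rB_X.\tag{3.1}
$$

For the sets $K$ of Theorem 3.4, the ordinary infimum over $K$ defines the same property (Remark 3.5). We compare (3.1) with the condition

$$
\sup_{b\in rB_X}\ \inf_{v\in K}Df(x;v+b)\le\beta\quad\forall x\in B_f(\bar x,r).\tag{3.2}
$$

PROPOSITION 3.2. *If $K$ is compact (resp., weakly compact), then (3.1) implies (3.2) with $D=d^-$ (resp., $D=d_w^-$).*

*Proof.* Fix $x\in B_f(\bar x,r)$ and $b\in rB_X$, and put $t_n=r/n$. By (3.1) there are $v_n\in K$ and $u_n\in n^{-1}B_X$ with
$$t_n^{-1}[f(x+t_n(b+v_n+u_n))-f(x)]<\beta.$$
A subsequence of $(v_n)$ converges to some $v\in K$ in norm (resp., weakly, by the Eberlein–Šmulian theorem). Hence $Df(x;v+b)\le\beta$. $\square$

The converse needs no compactness.

PROPOSITION 3.3. *Assume (2.4), and let $K$ be bounded and convex. If (3.2) holds for some $r>0$ and $\beta\in\mathbb R$, then $f$ is $K$ directionally Lipschitzian at $\bar x$.*

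*Proof.* We may suppose that $\beta\ge0$. Put $\gamma=\beta+1$ and $M=r+\sup_{v\in K}\|v\|$. By lower semicontinuity, choose $\rho\in\,]0,\min\{r,1\}[$ and then $r'>0$ such that

$$
f>f(\bar x)-r\ \text{ on }\overline{B}(\bar x,\rho),\qquad r'(1+M)<\rho,\qquad r'(1+\gamma)<r.\tag{3.3}
$$

Let $F$ equal $f$ on the closed ball $\overline B(\bar x,\rho)$ and $+\infty$ elsewhere.

Fix $x\in B_f(\bar x,r')$, $t\in\,]0,r']$, and $b\in r'B_X$. Put $C=b+K$ and

$$
\psi_n(y)=\inf\{\,n\|y-x-sc\|-\gamma s:\ s\in[0,t],\ c\in C\,\}.
$$

The function $\psi_n$ is finite and Lipschitzian, and $\psi_n(x)\le0$. It is convex because the pairs $(sc,s)$ form a convex set. Let $y_n$ be given by Lemma 2.3 for $F$, $\psi_n$, and $\varepsilon=1/n$. Choose $s_n\in[0,t]$ and $c_n\in C$ such that $e_n:=\|y_n-x-s_nc_n\|$ satisfies

$$
ne_n-\gamma s_n\le\psi_n(y_n)+1/n.\tag{3.4}
$$

Since $f(y_n)+\psi_n(y_n)\le f(x)+1/n$, we obtain

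$$
f(y_n)+ne_n\le f(x)+\gamma t+2/n.\tag{3.5}
$$

As $f(y_n)>f(\bar x)-r$, this gives $e_n\to0$. Moreover,
$$\|y_n-\bar x\|\le r'(1+M)+e_n,\qquad f(y_n)\le f(\bar x)+r'(1+\gamma)+2/n.$$
By (3.3), for all large $n$ we have $y_n\in B_f(\bar x,r)$ and $F=f$ near $y_n$.

We claim that $\sigma_n:=t-s_n\le2/n$ for such $n$. Suppose that $\sigma_n>0$, and let $c\in C$. By convexity $s_nc_n+\sigma_nc\in tC$, so (3.4) yields

$$
\psi_n(y_n+\sigma_nc)\le ne_n-\gamma t\le\psi_n(y_n)-\gamma\sigma_n+1/n .
$$

Since $\|\sigma_nc\|\le r'M<1$, inequality (2.5) gives $\sigma_nDf(y_n;c)\ge\gamma\sigma_n-2/n$. Taking the infimum over $c\in C$ and using (3.2), we get $\beta\sigma_n\ge\gamma\sigma_n-2/n$, which is the claim.

It follows that $\|y_n-x-tc_n\|\le e_n+M\sigma_n\to0$. Thus $y_n=x+tb+tv_n$, where the distance from $v_n$ to $K$ tends to $0$. By (3.5),

$$
\operatorname*{linf}_{v\in K}\ t^{-1}[f(x+tb+tv)-f(x)]\le\gamma .
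$$

So (3.1) holds with $r'$ and $\gamma+1$ in place of $r$ and $\beta$. $\square$

Applied to the closed convex hull of a bounded set, Proposition 3.3 also gives Propositions 3.6 and 3.8 of [6]. We arrive at the main theorem.

THEOREM 3.4 ([6, Theorem 3.9]). *Let $X$ be a Banach space, let $f:X\to\mathbb R\cup\{+\infty\}$ be lsc, and let $\bar x\in\operatorname{dom}f$.*

(a) *For $K$ convex and compact, $f$ is $K$ directionally Lipschitzian at $\bar x$ if and only if, for some $r>0$ and $\beta\in\mathbb R$,*
$$\sup_{b\in rB_X}\inf_{v\in K}d^-f(x;v+b)\le\beta\quad\forall x\in B_f(\bar x,r).$$

(b) *For $X$ Asplund and $K$ convex and weakly compact, $f$ is $K$ directionally Lipschitzian at $\bar x$ if and only if, for some $r>0$ and $\beta\in\mathbb R$,*
$$\sup_{b\in rB_X}\inf_{v\in K}d_w^-f(x;v+b)\le\beta\quad\forall x\in B_f(\bar x,r).$$

*Proof.* In both cases $K$ is bounded, so Propositions 3.2 and 3.3 apply. $\square$

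REMARK 3.5. *If $K$ is closed, bounded, and convex, then replacing $\operatorname{linf}$ by $\inf$ in Definition 3.1 does not change the property. Theorem 3.4 therefore holds with either definition.*

One implication follows from $\operatorname{linf}\le\inf$. The other is the usual iteration from the open mapping theorem. Assume (3.1) with $\beta\ge0$, and take $\gamma,M,\rho,r'$ as in (3.3), so that $r'<r/2$. Fix $x\in B_f(\bar x,r')$, $t\in\,]0,r']$, and $b\in r'B_X$, and put $t_k=2^{-k}t$. Starting from $b_0=2b$ and $x_0=x$, we construct $v_k\in K$ and $b_k\in rB_X$ such that

$$
x_k:=x+tb+\sum_{i=1}^kt_iv_i-t_{k+1}b_k\quad\text{satisfies}\quad f(x_k)\le f(x)+\beta(t-t_k).
$$

If this holds for $k$, then $\|x_k-x\|\le tM$, and (3.3) shows that $x_k\in B_f(\bar x,r)$. By (3.1) there are $v_{k+1}\in K$ and $b_{k+1}\in rB_X$ with
$$f\big(x_k+t_{k+1}(b_k+v_{k+1}-b_{k+1}/2)\big)\le f(x_k)+\beta t_{k+1}.$$
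The point on the left is $x_{k+1}$, which completes the induction. Now $v=\sum_{i\ge1}2^{-i}v_i$ belongs to $K$, and $x_k\to x+tb+tv$. Lower semicontinuity gives $f(x+tb+tv)\le f(x)+\beta t$. So (3.1) holds with the ordinary infimum and the constants $r'$ and $\beta+1$.

**4. Tangential characterizations.** A closed set $S$ is called $K$ directionally Lipschitzian at $\bar x\in S$ when its indicator function $\Psi_S$, equal to $0$ on $S$ and $+\infty$ elsewhere, has that property. For $x\in S$, the Bouligand cone $T_B(S;x)$ consists of the norm limits of sequences $(v_k)$ with $x+t_kv_k\in S$ for some $t_k\to0^+$. The weak limits of such sequences form $T_B^w(S;x)$. The indicator functions of these cones are $d^-\Psi_S(x;\cdot)$ and $d_w^-\Psi_S(x;\cdot)$. Taking $f=\Psi_S$ in Theorem 3.4 thus recovers [6, Theorem 4.5].

COROLLARY 4.1. *Let $S$ be closed, $\bar x\in S$, and $K$ convex and compact. Then $S$ is $K$ directionally Lipschitzian at $\bar x$ if and only if, for some $r>0$,*
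$$rB_X\subset T_B(S;x)-K\quad\forall x\in S\cap B(\bar x,r).$$
*If $X$ is Asplund, the same equivalence holds with $T_B^w$ for $K$ convex and weakly compact.*

REMARK 4.2. The Asplund assumption cannot be omitted. Let $X=C[0,1]$, $S=\{x:\|x\|\ge1\}$, and $K=\{0\}$. Take $x\in S$ and $v\in X$, and suppose by symmetry that $\max x\ge1$. Choose disjoint nonempty open intervals $I_n$ on which $x>1-1/n$, and continuous functions $u_n\ge0$ that vanish outside $I_n$ and have maximum $1+\|v\|$. The sequence $(u_n)$ is bounded and tends to $0$ pointwise, hence weakly. Also $x+n^{-1}(v+u_n)\in S$. So $T_B^w(S;x)=X$ for every $x\in S$. Yet $S$ is not $\{0\}$ directionally Lipschitzian at a unit vector, because (3.1) would make that vector an interior point of $S$.

**5. Conclusions.** The sufficiency in both parts of the theorem of [6] follows from the approximate minimization of $F+\psi_n$, and the two parts differ only in how the minimizer is produced. In a Banach space Ekeland's principle is enough for $d^-$. In an Asplund space, a minimal convex majorant and Baire's theorem supply a convex perturbation that is Fréchet differentiable at the minimizer, and differentiability at this one point is all that $d_w^-$ requires.
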